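# Granger Mediation Analysis of Short Time Series: Root-N Inference with Participant-Specific Dynamics

Claude

*Autonomous unpublished manuscript*

SUMMARY: Granger mediation analysis represents unmeasured confounding by a correlation $\delta$ between the innovations of the mediator and outcome series. Its existing consistency theory needs stationary series whose length $T$ tends to infinity. We remove both requirements. Each of $N$ participants may have their own Gaussian vector autoregression of order $p$, with unknown parameters in a compact set. The randomized treatment is assumed to equal zero with positive probability. For every fixed $T\ge 20p+21$, we construct exactly unbiased estimating equations that are free of the individual parameters. They give a $\sqrt N$-consistent, asymptotically normal estimator of $\delta$, and $\sqrt N$-consistent direct and indirect effects, under either of two conditions: one covariance between the normal random coefficients is known, or the ratio of the innovation variances varies across participants. We also show that $\delta$ is not identifiable when $T\le p$, and that no series length allows a rate faster than $\sqrt N$.

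## 1. Introduction

Mediation analysis divides the effect of a treatment into a part that passes through a mediator and a part that does not. Randomizing the treatment leaves the mediator and the outcome open to confounding, which appears in a linear model as a correlation $\delta$ between two errors (Imai, Keele and Yamamoto, 2010). Zhao and Luo (2014) proposed estimating $\delta$ by pooling participants. Motivated by functional magnetic resonance imaging (fMRI), Zhao and Luo (2017) carried this idea over to time series. Their Granger mediation analysis (GMA) gives each participant a separate bivariate autoregression for the errors.

Their Theorem 3 asserts that a two-stage estimator of $\delta$ is $\sqrt{NT}$-consistent for stationary series. The covariance $\Lambda$ of the random coefficients must be known, or else the variance ratios must satisfy a growth condition. The proof replaces individual parameters by estimates with errors of order $T^{-1/2}$. These errors enter nonlinearly and need not average out over participants, so the argument requires $T\to\infty$. With $4p+2$ error parameters per participant, this is an incidental parameter problem (Neyman and Scott, 1948).

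Bias correction and higher-order orthogonalization reduce the incidental parameter bias in general likelihood models (Hahn and Kuersteiner, 2011; Bonhomme, Jochmans and Weidner, 2024). Outside special cases they still need $T$ to grow. Exact moment restrictions are the subject of Bonhomme (2012) and Bonhomme, Dano and Graham (2025), but they need not exist in a given model. For short heterogeneous autoregressions, Pesaran and Yang (2024) estimate moments of a scalar first-order coefficient. Tang and Yu (2026) use exogenous covariates to recover the joint distribution of the coefficients and errors in a scalar first-order model. We know of no fixed-$T$, root-$N$ result for a common innovation correlation when both the lag matrices and the variances are individual parameters.

Our two sources of identification are familiar. The first is the regression of total effects on first-stage effects (Bowden, Davey Smith and Burgess, 2015; Kolesár et al., 2015). The second is heteroskedasticity (Rigobon, 2003; Fulcher, Shi and Tchetgen Tchetgen, 2019), in particular under a constant correlation (Klein and Vella, 2010). The difficulty here is that $\delta$ is a correlation between innovations, and a short series with unknown dynamics does not reveal its innovations.

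We show that, under assumptions (C1)–(C3) below, $20p+21$ scans per participant suffice for $\sqrt N$-consistent and asymptotically normal estimation of $\delta$. Stationarity is not needed. If one entry of $\Lambda$ is known, the variance ratios need not vary at all. This covers both known $\Lambda$ and unknown diagonal $\Lambda$. If the dispersion of the variance ratios stays away from zero, $\Lambda$ may be entirely unknown. We also prove that the required length must grow linearly in $p$, and that $\sqrt N$ is the best possible rate. In particular, the rate $\sqrt{NT}$ in Theorem 3(a) of Zhao and Luo (2017) cannot hold as stated.

The method has two steps. First, if the errors pass through a run of exact zeros, the next error is a pure innovation, whatever the lag matrices are. This event has probability zero, and kernel estimation near such thin sets usually loses the root-$N$ rate (Honoré and Kyriazidou, 2000). Second, we replace the point mass at the run by its conditional density given a sufficient statistic. Unbiased density estimation by conditioning goes back to Kolmogorov (1950) and Ghurye and Olkin (1969). Conditioning on the boundary values of a Markov series is used by Ogawara (1951) and Dufour and Torrès (2000). The main work is to make the resulting weight independent of the random coefficients, and to prove that it has more than two moments.

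Section 2 gives the model, the estimator and the theorems. Section 3 discusses limitations. All proofs are in Section A.

## 2. Model

### 2.1 *A two-level mediation model for time series*

For participant $i=1,\dots,N$ and scan $t=1,\dots,T$, we observe a treatment $Z_{it}$, a mediator $M_{it}$ and an outcome $R_{it}$. Longer or unequal series can be cut to their first $T$ scans. The GMA model is
$$M_{it}=Z_{it}A_i+E_{i1t},\qquad R_{it}=Z_{it}C_i+M_{it}B_i+E_{i2t}. \tag{1}$$
For a known $p\ge1$ and all $t>p$, the errors $E_{it}=(E_{i1t},E_{i2t})^\top$ satisfy
$$E_{it}=\sum_{j=1}^p\Omega_{ij}^\top E_{i,t-j}+\epsilon_{it},\qquad \epsilon_{it}\sim\mathcal N(0,\Sigma_i),\qquad \Sigma_i=\begin{pmatrix}\sigma_{i1}^2&\delta\sigma_{i1}\sigma_{i2}\\ \delta\sigma_{i1}\sigma_{i2}&\sigma_{i2}^2\end{pmatrix}, \tag{2}$$
with a common $\delta\in(-1,1)$. At the second level,
$$b_i=(A_i,B_i,C_i)^\top\sim\mathcal N(b,\Lambda),\qquad b=(A,B,C)^\top, \tag{3}$$
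where $\Lambda$ is positive definite with entries $\Lambda_{AA},\Lambda_{AB}$, and so on. The $\Omega_{ij}$, $\sigma_{i1}$ and $\sigma_{i2}$ are unknown constants. Write
$$\tau=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \kappa_i=\frac{\sigma_{i2}}{\sigma_{i1}},\qquad \varrho_N^2=\frac1N\sum_{i=1}^N(\kappa_i-\bar\kappa)^2,$$
$$\Delta_i=\sqrt{\det\Sigma_i},\qquad u_i=\frac{\sigma_{i1}^2}{\Delta_i}=\frac1{\kappa_i\sqrt{1-\delta^2}},$$
where $\bar\kappa$ is the average of the $\kappa_i$.

### 2.2 *Assumptions and causal interpretation*

We assume (1)–(3) and the following.

(C1) Participants are independent. Within a participant, $b_i$, the treatment series, the vector of initial errors $(E_{i1},\dots,E_{ip})$ and the innovations $\epsilon_{it}$, $t>p$, are mutually independent.

(C2) The $Z_{it}$ are independent draws from a known bounded distribution with $0<\mathbb P(Z_{it}=0)<1$.

(C3) The $\sigma_{i1}$ and $\sigma_{i2}$ lie in a compact subset of $(0,\infty)$. The $\Omega_{ij}$ are bounded, and each moment of the initial errors is bounded uniformly in $i$.

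Assumption (C2) says that no stimulus is one of the randomized conditions, as in the Bernoulli design simulated by Zhao and Luo (2017). Assumption (C3) holds for stationary series with parameters in a compact subset of the stationarity region. It also allows unit roots, explosive roots and non-Gaussian initial values.

We read (1) as a structural model. Then $C$ is the population direct effect, and $AB$ is the indirect effect by the product method. The average individual indirect effect is $AB+\Lambda_{AB}$, and the average total effect is $D=C+AB+\Lambda_{AB}$.

### 2.3 *Method*

In this section we work with one participant and omit the index $i$, except on $b_i$ and its components. Let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density.

LEMMA 1: *Assume (C1). For $t\ge p$ and $k\ge0$, the vector $(E_{t+1},\dots,E_{t+p+k+1})$ has a continuous density $f_k$, and*
$$f_k(0,\dots,0,y)=w\,(2\pi\Delta)^{-k}\varphi_\Sigma(y), \tag{4}$$
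*where $w>0$ is the density of $(E_{t+1},\dots,E_{t+p})$ at zero.*

The dynamics enter (4) only through $w$, which is the same for every $k$. Each additional zero supplies a factor $\Delta^{-1}$, and this factor converts the covariance $\delta\sigma_1\sigma_2$ into $\tau$. We now estimate the moments of (4) without bias.

Put $n=17p+19$ and $T_0=n+3p+2=20p+21$. Take a segment of $T_0$ consecutive scans and relabel them $1,\dots,T_0$. Write $z_t$ for the treatments and $Y_t=(M_t,R_t)^\top$. Call the segment *usable* if $z_t=0$ for $n<t\le T_0$.

Fix a usable segment and $k\in\{0,1,2\}$. Divide its first $\ell=n+3p+k$ scans into four consecutive blocks:

| Block | Scans | Length |
|---|---|---|
| Head | $1,\dots,p$ | $p$ |
| Body | $p+1,\dots,p+n$ | $n$ |
| Window | $p+n+1,\dots,2p+n+k$ | $p+k$ |
| Tail | $t_k=2p+n+k+1,\dots,\ell$ | $p$ |

Let
$$\mathcal H_0=\Big\{(a_{p+1},\dots,a_{p+n})\in\mathbb R^n:\ \sum_{t=p+1}^{p+n}z_{t+j}a_t=0\ \text{ for } |j|\le p\Big\},$$
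and let $\mathcal H=\mathcal H_0\times\mathcal H_0$ consist of the bivariate series with both components in $\mathcal H_0$. Decompose $(Y_1,\dots,Y_\ell)$ orthogonally as $(V,g,x)$, where

- $x\in\mathbb R^d$, with $d=2(p+k)$, is the window;
- $g$ is the projection of the body on $\mathcal H$;
- $V$ consists of the head, the tail and the remainder of the body.

Collect the lagged products in
$$S=S(V,g,x)=(S_0,\dots,S_p),\qquad S_j=\sum_{t=j+1}^{\ell}Y_tY_{t-j}^\top.$$
Since $S_0$ is symmetric, $S$ takes values in $\mathbb R^m$ with $m=4p+3$.

For fixed $(V,x)$, let $\lambda(\cdot,x\mid V)$ be the density of the image of Lebesgue measure on $\mathcal H$ under $g\mapsto S(V,g,x)$. Section A.2 shows that it exists and has a version continuous in $(s,x)$. Using that version, define
$$h_k=\frac{\lambda(S,0\mid V)}{\int_{\mathbb R^d}\lambda(S,x'\mid V)\,dx'}, \tag{5}$$
with $h_k=0$ if the denominator vanishes. This weight involves no unknown parameter and no bandwidth. Our five statistics are
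$$\begin{aligned}
F_0&=h_0,&\quad F_1&=2\pi h_1M_{t_1}^2,&\quad F_2&=\tfrac{4\pi^2}{3}h_2M_{t_2}^4,\\
&& G_1&=2\pi h_1M_{t_1}R_{t_1},& G_2&=\tfrac{4\pi^2}{3}h_2M_{t_2}^3R_{t_2}.
\end{aligned}\tag{6}$$

THEOREM 1: *Assume (C1) and (C3). Fix a segment among the first $T$ scans, and condition on a treatment series for which it is usable.*

*(a) The variables $F_k$ and $G_k-B_iF_k$ are functions of the errors and treatments alone.*

*(b) There is a number $w>0$, not depending on the treatments, such that*
$$\mathbb EF_k=wu^k\quad(k=0,1,2),\qquad \mathbb E(G_k-B_iF_k)=\tau wu^{k-1}\quad(k=1,2).$$

*(c) Let $r=2+1/(2p+7)$. Then $w$, $1/w$ and the $r$th absolute moments of the variables in (a) are bounded by a constant depending only on $p$, $T$, $\delta$ and the bounds in (C3).*

### 2.4 *Extension to two-level data*

2.4.1 *Method.* Let $F_{ik}$ and $G_{ik}$ be the sums of (6) over all usable segments of participant $i$. Segments may overlap, and an empty sum is zero. By Theorem 1,
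$$\mathbb E\,(G_{ik}-BF_{ik}-\tau F_{i,k-1})=0,\qquad k=1,2. \tag{7}$$
These equations hold exactly for every participant.

Randomization supplies the remaining equations. Put $\zeta_{it}=(Z_{it}-\mathbb EZ_{it})/\operatorname{Var}(Z_{it})$, $a_{it}=\zeta_{it}M_{it}$ and $d_i=\zeta_{i3}R_{i3}$. For $\vartheta=(A,D,\Lambda_{AA},\Lambda_{AB},B,\tau)^\top$, define
$$\begin{aligned}
\psi_{i1}&=a_{i1}-A,\\
\psi_{i2}&=d_i-D,\\
\psi_{i3}&=(a_{i1}-A)(a_{i2}-A)-\Lambda_{AA},\\
\psi_{i4}&=(a_{i1}-A)(a_{i2}-A)(d_i-D)-2\Lambda_{AA}\Lambda_{AB},\\
\psi_{i5}&=G_{i1}-BF_{i1}-\tau F_{i0}.
\end{aligned}$$
The sixth component of $\psi_i(\vartheta)$ is one of
$$\psi_{i6}=(a_{i1}-A)(d_i-D)-\Lambda_{AC}-A\Lambda_{AB}-B\Lambda_{AA}, \tag{8a}$$
$$\psi_{i6}=G_{i2}-BF_{i2}-\tau F_{i1}. \tag{8b}$$

Let $\hat\vartheta$ solve $\sum_i\psi_i(\vartheta)=0$, and put $\hat\delta=\hat\tau/\sqrt{1+\hat\tau^2}$. The first four equations are solved one after another, and the last two are then linear in $(B,\tau)$. If a step is singular, set $\hat\vartheta=0$. The following is our main result.

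THEOREM 2: *Assume (C1)–(C3), and fix $T\ge20p+21$. Suppose that either*

*(a) $\Lambda_{AC}$ is known and (8a) is used; or*

*(b) $\Lambda$ is unknown, $\liminf_N\varrho_N>0$, and (8b) is used.*

*Then there are numbers $v_N$, bounded away from zero and infinity, such that*
$$\sqrt N\,(\hat\delta-\delta)/v_N\xrightarrow{\ \mathcal D\ }\mathcal N(0,1)\qquad\text{as }N\to\infty.$$
*The same limit holds with $v_N$ replaced by the estimate $\hat v$ in (9) below.*

Case (a) includes an unknown diagonal $\Lambda$, the form used in the proof of Zhao and Luo (2017). For unknown $\Lambda$ they require $\bar\kappa^2/\varrho_N^2=\mathcal O_p\{(NT)^{-1/2}\}$, which fails whenever the $\kappa_i$ stay in a compact subset of $(0,\infty)$.

COROLLARY 1: *Under the conditions of Theorem 2, the estimators $\hat A\hat B$, $\hat A\hat B+\hat\Lambda_{AB}$ and $\hat C=\hat D-\hat A\hat B-\hat\Lambda_{AB}$ are $\sqrt N$-consistent for the two indirect effects and the direct effect.*

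2.4.2 *Limits of the model.* The next theorem shows why Theorem 2 needs a length proportional to $p$ and some identifying condition, and why its rate cannot be improved.

THEOREM 3: *Assume (C1)–(C3). The following hold even if the errors are known to be stationary.*

*(a) If $T\le p$, then $\delta$ is not identifiable, even when $b$, $\Lambda$ and all $\sigma_{i1},\sigma_{i2}$ are known.*

*(b) If the $\kappa_i$ are all equal and $(b,\Lambda)$ is unrestricted, then $\delta$ is not identifiable for any $T$.*

*(c) Let $T=T_N$ be any sequence, and let $b$ and $\Lambda$ be known. No estimator $\tilde\delta$ satisfies $\tilde\delta-\delta=o_p(N^{-1/2})$ for every $\delta$ and every sequence of individual parameters with $\liminf_N\varrho_N>0$.*

Part (c) excludes $\sqrt{NT}$-consistency when $T\to\infty$. Longer series reduce the noise within participants, but there are still only $N$ draws of $b_i$.

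### 2.5 *Inference*

Let $\hat J=N^{-1}\sum_i\partial\psi_i(\hat\vartheta)/\partial\vartheta^\top$ and
$$\hat v^2=(1+\hat\tau^2)^{-3}\Big[\hat J^{-1}\Big\{\frac1N\sum_{i=1}^N\psi_i(\hat\vartheta)\psi_i(\hat\vartheta)^\top\Big\}\hat J^{-\top}\Big]_{66}. \tag{9}$$
Under the conditions of Theorem 2, $\hat\delta\pm1.96\,\hat v/\sqrt N$ is an asymptotic 95% confidence interval with $T$ held fixed.

## 3. Discussion

Under (C1)–(C3) and either identifying condition, the confounding parameter in GMA can be estimated at the optimal rate without estimating any participant's dynamics. The sufficient length is 41 scans for $p=1$ and 61 scans for $p=2$. We have not optimized these numbers, and the smallest length that permits root-$N$ estimation lies between $p+1$ and $20p+21$.

The construction needs Gaussian innovations and a model without individual intercepts. It also needs runs of $3p+2$ scans without stimulus to occur with positive probability. A stimulus convolved with a hemodynamic response does not satisfy (C2), so Theorem 2 does not cover the data analysis of Zhao and Luo (2017). Theorem 1 and equations (7) do apply to such a design if it contains a usable segment.

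Our results concern rates, and we make no claim of efficiency. The constant $v_N$ may be large when usable segments are rare. Computing (5) requires numerical integration, for example through the Fourier formula in Section A.2. We have not studied finite-sample performance.

## A Theory and Proof

In Sections A.1 and A.3, $\lesssim$ hides constants that depend only on $p$, $T$, $\delta$ and the bounds in (C3). In Section A.4 they may also depend on $b$, $\Lambda$ and the treatment distribution. We write $\mathrm i=\sqrt{-1}$.

### A.1 Proof of Lemma 1

Given the initial errors, the later errors are jointly normal. Their mean is linear in the initial errors, and their covariance is fixed and nonsingular. Hence $(E_{t+1},\dots,E_{t+p})$ has a positive, continuous density $f$. By (2),
$$f_k(e_1,\dots,e_{p+k+1})=f(e_1,\dots,e_p)\prod_{s=p+1}^{p+k+1}\varphi_\Sigma\Big(e_s-\sum_{j=1}^p\Omega_j^\top e_{s-j}\Big).$$
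Setting $e_1=\dots=e_{p+k}=0$ and using $\varphi_\Sigma(0)=(2\pi\Delta)^{-1}$ gives (4). □

We record some bounds that hold under (C3). Given any $p$ consecutive errors, the subsequent errors up to time $T$ are an affine function of the innovations. The linear part of this function and its inverse are bounded. Thus the conditional covariance has eigenvalues bounded away from zero and infinity, and the conditional mean is a bounded linear function of the given errors.

It follows that every moment of $(E_1,\dots,E_T)$ is bounded and that $w\lesssim1$. The initial errors lie in a fixed ball with probability at least $1/2$, so also $1/w\lesssim1$.

### A.2 Smoothness of the density of the lagged products

**Lemma A.1.** *Fix a usable treatment sequence, $k$ and $V$, and put $\nu=2p+5$. Let $(g,x)$ be normal on $\mathcal H\times\mathbb R^d$, with covariance eigenvalues in $[c_0^{-1},c_0]$ and mean of norm at most $c_0(1+|V|)$. Let $f_X$ be the density of $x$.*

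*For every $x$, the conditional law of $S(V,g,x)$ has a density $q(s\mid x)$, continuous in $(s,x)$. The joint density $f(s,x)=f_X(x)q(s\mid x)$ is $\nu$ times continuously differentiable in $x$, and*
$$|\partial_x^\alpha f(s,x)|\le c\,(1+|V|)^\nu\qquad(|\alpha|\le\nu,\ s\in\mathbb R^m,\ x\in[-1,1]^d), \tag{10}$$
*where $c$ depends only on $p$ and $c_0$.*

*Proof.* Constants in this proof depend only on $p$ and $c_0$.

*Step 1: every combination of lagged products has large rank.* Let $\xi=(\xi_0,\dots,\xi_p)\in\mathbb R^m$, with $\xi_0$ symmetric, and put $\langle\xi,S\rangle=\sum_j\operatorname{tr}(\xi_j^\top S_j)$. The part of $\langle\xi,S\rangle$ that is quadratic in the body has a symmetric block Toeplitz matrix $Q(\xi)$. Its diagonal blocks are $\xi_0$, and its $j$th subdiagonal blocks are $\xi_j/2$.

For $a,a'\in\{1,2\}$, let $Q^{aa'}(\xi)$ be the $n\times n$ submatrix linking component $a$ to component $a'$. It is Toeplitz and vanishes outside the diagonals $-p,\dots,p$. If $\xi\ne0$, one of these four matrices is nonzero. Its lowest nonzero diagonal is the main diagonal of a triangular submatrix of size at least $n-p$, so its rank is at least $n-p$. Write $\mathsf s_j$ for the $j$th largest singular value. Homogeneity and compactness of the unit sphere give
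$$\max_{a,a'}\mathsf s_{n-p}\{Q^{aa'}(\xi)\}\ge c|\xi|,\qquad c>0.$$

Let $P$ be the orthogonal projection on $\mathcal H_0$, which has codimension at most $2p+1$. Then $Q^{aa'}-PQ^{aa'}P$ has rank at most $4p+2$. By Weyl's inequality,
$$\mathsf s_{n-5p-2}(PQ^{aa'}P)\ge\mathsf s_{n-p}(Q^{aa'}).$$
The singular values of a matrix dominate those of its submatrices. Hence the compression of $Q(\xi)$ to $\mathcal H$ has at least $n-5p-2=12p+17$ eigenvalues of modulus at least $c|\xi|$.

*Step 2: decay of the characteristic function.* Given $x$, write $g=a(x)+\Gamma^{1/2}\gamma$, with $\gamma$ standard normal on $\mathcal H$. Here $\Gamma$ has eigenvalues in $[c_0^{-1},c_0]$, and $a$ is affine with bounded slope and $|a(0)|\le c(1+|V|)$.

The phase $\Theta=\langle\xi,S\rangle$ is a quadratic polynomial in $(\gamma,x)$. By Step 1, its quadratic part in $\gamma$ has at least $12p+17$ eigenvalues of modulus at least $c|\xi|$. For $x\in[-1,1]^d$ and $|\alpha|\le\nu$,
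$$\partial_x^\alpha e^{\mathrm i\Theta}=\Pi(\gamma)e^{\mathrm i\Theta},$$
where $\Pi$ is a polynomial of degree at most $\nu$ with coefficients bounded by $c(1+|\xi|)^\nu(1+|V|)^\nu$.

Rotate $\gamma$ to diagonalize the quadratic part. For each monomial of $\Pi$, the expectation is then a product of one-dimensional integrals. Van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2) states that, for a Schwartz function $\chi$ and real $\theta\ne0$ and $\beta$,
$$\Big|\int e^{\mathrm i(\theta y^2+\beta y)}\chi(y)\,dy\Big|\le c|\theta|^{-1/2}\|\chi'\|_1,$$
with an absolute constant $c$. Take $\chi(y)=y^je^{-y^2/2}$ with $j\le\nu$. Together with the trivial bound, this shows that each factor is at most $c(1+|\theta|)^{-1/2}$, where $\theta$ is the corresponding eigenvalue. Therefore
$$\big|\partial_x^\alpha\mathbb E(e^{\mathrm i\Theta}\mid x)\big|\le c(1+|V|)^\nu(1+|\xi|)^{\nu-(12p+17)/2}=c(1+|V|)^\nu(1+|\xi|)^{-m-1/2}.$$
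The same bound, with another constant, holds on any bounded set of $x$.

*Step 3: inversion.* The bound is integrable over $\xi\in\mathbb R^m$. Thus
$$q(s\mid x)=(2\pi)^{-m}\int e^{-\mathrm i\langle\xi,s\rangle}\,\mathbb E(e^{\mathrm i\Theta}\mid x)\,d\xi$$
is a jointly continuous conditional density, and it may be differentiated $\nu$ times in $x$ under the integral. The derivatives of $f_X$ are bounded, so (10) follows. □

Let $q^*$ be this density when $(g,x)$ is standard normal. Since $|g|^2=\operatorname{tr}S_0-|V|^2-|x|^2$, the function in (5) is
$$\lambda(s,x\mid V)=(2\pi)^{\dim\mathcal H/2}\exp\{(\operatorname{tr}s_0-|V|^2-|x|^2)/2\}\,q^*(s\mid x).$$
It is continuous in $(s,x)$ and vanishes when $|x|^2>\operatorname{tr}s_0$, so the denominator of (5) is finite. The inversion formula also shows that it is jointly measurable in $s$, $x$, $V$ and the treatments.

### A.3 Proof of Theorem 1

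*Part (a).* By (1), $Y_t=LE_t+\mu z_t$, where
$$L=\begin{pmatrix}1&0\\B_i&1\end{pmatrix},\qquad \mu=(A_i,\ C_i+A_iB_i)^\top.$$
Let $(V,g,x)$ be the decomposition of the error series. Multiplication by $L$ preserves $\mathcal H$ and its orthogonal complement. The series $\mu z_t$ vanishes on the window and is orthogonal to $\mathcal H$ on the body. So the decomposition of $Y$ is $(V',Lg,Lx)$, where $V'$ does not depend on $(g,x)$.

Expand $S_j(Y)$. Its cross terms involve $\sum_tE_tz_{t-j}$ and $\sum_tz_tE_{t-j}$. The component $g$ contributes nothing to these sums, by the definition of $\mathcal H_0$. Neither does $x$, because the treatment is zero within distance $p$ of the window. Hence, for all $(g,x)$,
$$S(V',Lg,Lx)=\mathcal LS(V,g,x)+s_*,\qquad (\mathcal Ls)_j=Ls_jL^\top,$$
where $s_*$ does not depend on $(g,x)$.

The maps $\mathcal L$, $g\mapsto Lg$ and $x\mapsto Lx$ are unipotent, so they preserve Lebesgue measure. By continuity,
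$$\lambda(\mathcal Ls+s_*,Lx\mid V')=\lambda(s,x\mid V)\qquad\text{for all }s,x.$$
Thus $h_k$ has the same value whether it is computed from $Y$ or from $E$. Finally $z_{t_k}=0$, so $(M_{t_k},R_{t_k}-B_iM_{t_k})^\top=E_{t_k}$. This proves (a). From now on we compute $V$, $g$, $x$ and $S$ from the errors.

*Part (b).* Given the head, the log density of $(E_{p+1},\dots,E_\ell)$ is an affine function of the sums
$$\sum_{t=p+1}^{\ell}E_{t-j}E_{t-j'}^\top,\qquad 0\le j\le j'\le p.$$
Each sum differs from $S_{j'-j}$ only by products of two head values or of two tail values. The density of $(g,x)$ given $V$ therefore has the form $e_V(S)$, with $e_V$ positive and continuous.

This conditional law is normal, and by Section A.1 it satisfies the hypotheses of Lemma A.1 with $c_0\lesssim1$. Let $f(s,x\mid V)$ be the density from that lemma, and put $f(s\mid V)=\int f(s,x\mid V)\,dx$. By continuity, $f(s,x\mid V)=e_V(s)\lambda(s,x\mid V)$ everywhere. Hence
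$$h_k=\frac{f(S,0\mid V)}{f(S\mid V)}\qquad\text{almost surely}. \tag{11}$$
If $f(s\mid V)=0$, continuity in $x$ forces $f(s,0\mid V)=0$. Consequently
$$\mathbb E(h_k\mid V)=\int f(s,0\mid V)\,ds=f_X(0\mid V).$$

Let $\phi$ be a polynomial on $\mathbb R^2$. Since $E_{t_k}$ is part of $V$, we may multiply by $\phi(E_{t_k})$ and integrate over $V$. Lemma 1 gives
$$\mathbb E\{h_k\phi(E_{t_k})\}=\int\phi(y)f_k(0,\dots,0,y)\,dy=w(2\pi\Delta)^{-k}\,\mathbb E\phi(\epsilon),$$
where $\epsilon\sim\mathcal N(0,\Sigma)$. The window starts at the same scan for all three values of $k$, so $w$ is common to them. Now use
$$\mathbb E\epsilon_1^2=\sigma_1^2,\qquad \mathbb E\epsilon_1^4=3\sigma_1^4,\qquad \mathbb E\epsilon_1\epsilon_2=\tau\Delta,\qquad \mathbb E\epsilon_1^3\epsilon_2=3\sigma_1^2\tau\Delta.$$
This proves (b).

*Part (c).* The bounds on $w$ are in Section A.1. For the moments, fix a bounded function $\chi$ supported on $[-1,1]^d$, with $\int\chi=1$ and $\int x^\alpha\chi(x)\,dx=0$ for $1\le|\alpha|<\nu$. Such a function exists because the monomials are linearly independent on the cube.

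For $0<\varepsilon\le1$, Taylor's theorem and (10) show that $\int f(s,\varepsilon x\mid V)\chi(x)\,dx$ differs from $f(s,0\mid V)$ by at most $c_2(1+|V|)^\nu\varepsilon^\nu$. The integral itself is at most $c_1\varepsilon^{-d}f(s\mid V)$, where $c_1=\|\chi\|_\infty$. Thus
$$f(s,0\mid V)\le c_1\varepsilon^{-d}f(s\mid V)+c_2(1+|V|)^\nu\varepsilon^\nu.$$
For $y\ge2c_1$, take $\varepsilon=(2c_1/y)^{1/d}$. We obtain
$$f(s,0\mid V)>yf(s\mid V)\quad\Longrightarrow\quad f(s\mid V)\lesssim(1+|V|)^\nu y^{-1-\nu/d}. \tag{12}$$

Let $|E|$ be the Euclidean norm of the errors in the segment, and let $\rho\ge1$. On $\{|E|\le\rho\}$ we have $|V|\le\rho$, and $S$ lies in a ball of volume $\lesssim\rho^{2m}$. Integrating (12) over this ball and using (11) gives
$$\mathbb P(h_k>y)\lesssim\rho^{\nu+2m}y^{-1-\nu/d}+\mathbb P(|E|>\rho).$$
Since $d\le2p+4$, we have $1+\nu/d\ge2+1/(2p+4)$. Take $\rho$ to be a sufficiently small positive power of $y$. All moments of $|E|$ are bounded, so
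$$\mathbb P(h_k>y)\lesssim y^{-2-1/(2p+5)}.$$
Hence $h_k$ has a bounded moment of order $2+1/(2p+6)$. By Hölder's inequality, its product with any fixed polynomial in $E_{t_k}$ has a bounded $r$th moment. □

### A.4 Proof of Theorem 2 and Corollary 1

*Step 1: unbiasedness.* Each segment is usable with probability $\mathbb P(Z_{it}=0)^{3p+2}$. Summing Theorem 1 over the segments gives
$$\mathbb EF_{ik}=w_iu_i^k,\qquad \mathbb E(G_{ik}-B_iF_{ik})=\tau w_iu_i^{k-1},$$
where $w_i$ is bounded away from zero and infinity. By Theorem 1(a), $B_i$ is independent of $F_{ik}$. This proves (7).

We have $\mathbb E\zeta_{it}=0$ and $\mathbb E\zeta_{it}Z_{it}=1$. Given $b_i$ and the errors, $a_{i1}$, $a_{i2}$ and $d_i$ are therefore independent, with means $A_i$, $A_i$ and $D_i=C_i+A_iB_i$. Write $(\alpha,\beta,\gamma)^\top=b_i-b$, so that
$$D_i-D=\gamma+A\beta+B\alpha+\alpha\beta-\Lambda_{AB}.$$
The moments of the normal distribution give
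$$\mathbb E\,\alpha(D_i-D)=\Lambda_{AC}+A\Lambda_{AB}+B\Lambda_{AA},\qquad \mathbb E\,\alpha^2(D_i-D)=2\Lambda_{AA}\Lambda_{AB}.$$
Thus $\mathbb E\psi_i(\vartheta)=0$ at the true $\vartheta$, for every $i$ and in both cases.

*Step 2: the Jacobian.* Put $\mu_k=N^{-1}\sum_iw_iu_i^k$ and $J_N=N^{-1}\sum_i\mathbb E\,\partial\psi_i/\partial\vartheta^\top$. This matrix is bounded and block lower triangular. Its leading $4\times4$ block is triangular with diagonal $-1,-1,-1,-2\Lambda_{AA}$. Its last block is
$$-\begin{pmatrix}\mu_1&\mu_0\\ \Lambda_{AA}&0\end{pmatrix}\ \text{ in case (a)},\qquad -\begin{pmatrix}\mu_1&\mu_0\\ \mu_2&\mu_1\end{pmatrix}\ \text{ in case (b)}.$$
The absolute determinants of these blocks are $\Lambda_{AA}\mu_0$ and
$$\mu_0\mu_2-\mu_1^2=\frac1{2N^2}\sum_{i,j}w_iw_j(u_i-u_j)^2\gtrsim\varrho_N^2.$$
So $J_N^{-1}$ is bounded for large $N$.

*Step 3: rate and expansion.* Each $\psi_i(\cdot)$ is a polynomial in $\vartheta$. The coefficient vectors $X_i$ are independent and, by Theorem 1(c), have bounded $r$th moments. Their average satisfies $\bar X-\mathbb E\bar X=\mathcal O_p(N^{-1/2})$.

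Solving the equations successively gives $\hat\vartheta=H(\bar X)$ for a fixed rational map $H$, and Step 1 gives $\vartheta=H(\mathbb E\bar X)$. At $\mathbb E\bar X$, the divisors in this solution are $2\Lambda_{AA}$ and the determinant in Step 2. They are bounded away from zero. Hence $H$ is Lipschitz on a ball about $\mathbb E\bar X$, with radius and Lipschitz constant independent of $N$ for large $N$.

Therefore $\hat\vartheta-\vartheta=\mathcal O_p(N^{-1/2})$, which proves Corollary 1. Expanding the estimating equations now yields
$$\hat\tau-\tau=\frac1N\sum_{i=1}^N\eta_i+\mathcal O_p(N^{-1}),\qquad \eta_i=-\{J_N^{-1}\psi_i(\vartheta)\}_6. \tag{13}$$

*Step 4: the variance does not vanish.* Let $\omega_N^2=N^{-1}\sum_i\mathbb E\eta_i^2$, which is bounded above. For constants $c_1,c_2$, condition on the errors and treatments. By Theorem 1(a) and Jensen's inequality,
$$\begin{aligned}
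\mathbb E\Big\{\sum_{k=1}^2c_k(G_{ik}-BF_{ik}-\tau F_{i,k-1})\Big\}^2&\ge\Lambda_{BB}\,\mathbb E(c_1F_{i1}+c_2F_{i2})^2\\
&\ge\Lambda_{BB}\,w_i^2u_i^2(c_1+c_2u_i)^2.
\end{aligned}\tag{14}$$

In case (b), $J_N$ is block diagonal. Thus $\eta_i=c_1\psi_{i5}+c_2\psi_{i6}$, where
$$1=c_1\mu_0+c_2\mu_1=\frac1N\sum_iw_i(c_1+c_2u_i).$$
By (14) and the Cauchy–Schwarz inequality, $\omega_N^2\ge\Lambda_{BB}\min_iu_i^2$.

In case (a), let $\mathcal G_i$ be generated by $b_i$, the errors and $Z_{i1},Z_{i2},Z_{i3}$. Then $\eta_i-\psi_{i5}/\mu_0$ is $\mathcal G_i$-measurable. The event that no segment is usable depends only on treatments after time $n$. It is independent of $\mathcal G_i$, has probability $\pi_0>0$, and implies $\psi_{i5}=0$. The Cauchy–Schwarz inequality gives
$$\{\mathbb E(\psi_{i5}\mid\mathcal G_i)\}^2\le(1-\pi_0)\,\mathbb E(\psi_{i5}^2\mid\mathcal G_i).$$
So $\mathbb E\eta_i^2\ge\mathbb E\operatorname{Var}(\eta_i\mid\mathcal G_i)\ge\pi_0\mathbb E\psi_{i5}^2/\mu_0^2$. This is bounded below, by (14) with $(c_1,c_2)=(1,0)$.

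*Step 5: normality.* The $\eta_i$ are independent and centered, with bounded moments of order $r>2$. Lyapunov's theorem applies to (13). The delta method then gives the stated limit with $v_N=(1+\tau^2)^{-3/2}\omega_N$.

The matrices $X_iX_i^\top$ have bounded moments of order $r/2>1$, so they obey the weak law of large numbers. Together with $\hat\vartheta-\vartheta=o_p(1)$ and $\hat J-J_N=o_p(1)$, this gives $\hat v^2-v_N^2=o_p(1)$. Slutsky's theorem completes the proof. □

### A.5 Proof of Theorem 3

*Part (a).* Choose $\gamma>\sup_i(\sigma_{i1}^2+\sigma_{i2}^2)$. For any $\delta$, put $\Omega_{ip}=(I-\Sigma_i/\gamma)^{1/2}$ and $\Omega_{ij}=0$ for $j<p$. This autoregression is stable. Its stationary solution interlaces $p$ independent first-order chains, each with marginal law $\mathcal N(0,\gamma I)$. The first $p$ errors are therefore independent $\mathcal N(0,\gamma I)$ vectors, whatever $\delta$ is.

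*Part (b).* For real $\theta$, put $c_i=\theta/u_i$ and
$$b_i^\theta=(A_i,\ B_i-c_i,\ C_i+c_iA_i)^\top,\qquad E_{it}^\theta=\begin{pmatrix}1&0\\c_i&1\end{pmatrix}E_{it}. \tag{15}$$
Substitution in (1) shows that $(b_i^\theta,E_i^\theta)$ and $(b_i,E_i)$ produce the same data. The new errors follow an autoregression with conjugated lag matrices, so stationarity is preserved. The values of $\sigma_{i1}$, $\Delta_i$ and $u_i$ do not change, while $\tau$ becomes $\tau+c_iu_i=\tau+\theta$.

If the $\kappa_i$ are equal, so are the $c_i$. The $b_i^\theta$ then share one nondegenerate normal law. Every value of $\delta$ is thus compatible with the same distribution of the data.

*Part (c).* Fix a stationary parameter sequence satisfying (C3) and $\liminf\varrho_N>0$. For $\theta\in[0,2]$, let $P_\theta$ be the law of the data generated by the errors $E_i^\theta$ and coefficients drawn from $\mathcal N(b,\Lambda)$. Its correlation $\delta_\theta$ corresponds to $\tau+\theta$. Its variance ratios are a common multiple of the original ones, so each $P_\theta$ belongs to the stated class.

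By (15), $P_\theta$ is also generated by the errors $E_i^{\theta+e}$ and the coefficients $b_i^e=b_i+(e/u_i)y_i$, where $y_i=(0,-1,A_i)^\top$. The map $b_i\mapsto b_i^e$ has Jacobian one. The Kullback–Leibler divergence of the law of $b_i^e$ from $\mathcal N(b,\Lambda)$ is therefore
$$\frac e{u_i}\,\mathbb E\{y_i^\top\Lambda^{-1}(b_i-b)\}+\frac{e^2}{2u_i^2}\,\mathbb E(y_i^\top\Lambda^{-1}y_i).$$
The first expectation equals $(\Lambda^{-1}\Lambda)_{31}=0$. By the data processing and Pinsker inequalities, the total variation distance between $P_\theta$ and $P_{\theta+e}$ is at most $c\sqrt N\,e$, with $c\ge1$ independent of $T$ and $\theta$.

Take $e_N=1/(2c\sqrt N)$. There is $c'>0$ such that $\delta_{\theta+e_N}-\delta_\theta\ge2c'/\sqrt N$ for all $\theta\in[0,1]$. For an estimator $\tilde\delta$, put
$$\pi_N(\theta)=P_\theta\big(|\tilde\delta-\delta_\theta|\ge c'/\sqrt N\big).$$
The complementary events for $\theta$ and $\theta+e_N$ are disjoint, so $\pi_N(\theta)+\pi_N(\theta+e_N)\ge1/2$. Integrating over $\theta\in[0,1]$ gives $\int_0^2\pi_N(\theta)\,d\theta\ge1/4$ for every $N$. If $\tilde\delta-\delta_\theta=o_p(N^{-1/2})$ under every $P_\theta$, dominated convergence would send this integral to zero, a contradiction. □

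## References

Bonhomme, S. (2012). Functional differencing. *Econometrica* **80**, 1337–1385.

Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bowden, J., Davey Smith, G. and Burgess, S. (2015). Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. *International Journal of Epidemiology* **44**, 512–525.

Dufour, J.-M. and Torrès, O. (2000). Markovian processes, two-sided autoregressions and finite-sample inference for stationary and nonstationary autoregressive processes. *Journal of Econometrics* **99**, 255–289.

Fulcher, I. R., Shi, X. and Tchetgen Tchetgen, E. J. (2019). Estimation of natural indirect effects robust to unmeasured confounding and mediator measurement error. *Epidemiology*; arXiv:1808.03692.

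Ghurye, S. G. and Olkin, I. (1969). Unbiased estimation of some multivariate probability densities and related functions. *Annals of Mathematical Statistics* **40**, 1261–1271.

Hahn, J. and Kuersteiner, G. (2011). Bias reduction for dynamic nonlinear panel models with fixed effects. *Econometric Theory* **27**, 1152–1191.

Honoré, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* **68**, 839–874.

Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science* **25**, 51–71.

Klein, R. and Vella, F. (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. *Journal of Econometrics* **154**, 154–164.

Kolesár, M., Chetty, R., Friedman, J., Glaeser, E. and Imbens, G. W. (2015). Identification and inference with many invalid instruments. *Journal of Business & Economic Statistics* **33**, 474–484.

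Kolmogorov, A. N. (1950). Unbiased estimates. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* **14**, 303–326.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

Ogawara, M. (1951). A note on the test of serial correlation coefficients. *Annals of Mathematical Statistics* **22**, 115–118.

Pesaran, M. H. and Yang, L. (2024). Heterogeneous autoregressions in short T panel data models. arXiv:2306.05299.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* **85**, 777–792.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Tang, X. and Yu, P. (2026). Estimation of random-coefficient dynamic panel data models with a fixed T. arXiv:2608.23988.

Zhao, Y. and Luo, X. (2014). Estimating causal mediation effects under correlated errors. arXiv:1410.7217.

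Zhao, Y. and Luo, X. (2017). Granger mediation analysis of multiple time series with an application to fMRI. arXiv:1709.05328. Statements and theorem numbers cited here refer to this version.
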